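# Logical coherence of Bayesian three-way tests under analytic and smooth losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimann et al. (2022) proved that no error-wise constant loss makes Bayesian three-way tests logically coherent in every model. They obtained coherence from a loss that depends discontinuously on the posterior. This paper determines how regular such a loss can be, assuming that very probable hypotheses are accepted and very improbable ones are rejected. With four or more parameter values, every loss that is analytic in the posterior forces incoherence on an open set of posteriors. Three values suffice if the loss ignores the posterior, or if indecision is never worse than a coin toss. These bounds are sharp. In contrast, infinitely differentiable losses achieve coherence on every finite parameter space. Among Denjoy–Carleman classes, the dividing line is exactly quasianalyticity.

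## 1 Introduction

Three-way decision rules add the option of suspending judgment to the usual yes and no (Yao, 2010). In hypothesis testing, this option can prevent contradictions between conclusions drawn from the same data (Esteves et al., 2016; Stern et al., 2017). Such contradictions have long been a concern in multiple testing (Gabriel, 1969; Izbicki and Esteves, 2015).

Let $\Theta$ be the parameter space and fix the observed data, $x$. A simultaneous test assigns to each hypothesis $H\subseteq\Theta$ a decision $\varphi_H$, which is $0$ (accept), $\frac12$ (undecided) or $1$ (reject).

**Definition 1.1** (Logical coherence; Esteves et al., 2016). A simultaneous test is *logically coherent* if it satisfies:

1. (Propriety) $\varphi_\Theta=0$.
2. (Monotonicity) $\varphi_{H_1}\ge\varphi_{H_2}$ whenever $H_1\subseteq H_2$.
3. (Intersection consonance) $\varphi_{H_1\cap H_2}=0$ whenever $\varphi_{H_1}=\varphi_{H_2}=0$.
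4. (Invertibility) $\varphi_{H^c}=1-\varphi_H$.

A simultaneous test is *Bayes* if each $\varphi_H$ minimizes the posterior expectation of a loss $L_H$. The usual choice of loss is the following.

**Definition 1.2** (Error-wise constant loss). An *error-wise constant* (EC) loss is given by Table 1, where $0<2\lambda^H_{BP}<\lambda^H_{NP}$ and $0<2\lambda^H_{BN}<\lambda^H_{PN}$. These conditions imply the remaining one in Reimann et al. (2022), namely $(\lambda^H_{PN}-\lambda^H_{BN})\lambda^H_{NP}>\lambda^H_{BP}\lambda^H_{PN}$.

| decision | $\theta\in H$ | $\theta\notin H$ |
|---|---|---|
| $0$ | $0$ | $\lambda^H_{PN}$ |
| $\frac12$ | $\lambda^H_{BP}$ | $\lambda^H_{BN}$ |
| $1$ | $\lambda^H_{NP}$ | $0$ |

*Table 1: The EC loss.*

The closest earlier work is Reimann et al. (2022). Their Theorem 3.4 states that, if $|\Theta|\ge3$, each EC loss has an incoherent Bayes test under some probability. Their Theorem 4.2, which builds on Madruga et al. (2001), gives a loss for which a coherent procedure is Bayes: the Generalized Full Bayesian Significance Test (GFBST). That loss depends on the posterior, and it jumps when the ranking of posterior densities changes.

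Related obstructions are known. For two-way tests and losses that do not involve the prior, da Silva et al. (2015) study the conflict between Bayesian optimality and logical requirements. Dietrich and List (2018) generalize the lottery paradox to rules in which the verdict on $H$ depends only on the probability of $H$. These results do not cover three-way tests whose loss uses the whole posterior.

This paper shows that the regularity of the loss, as a function of the posterior, determines whether coherence is attainable. Section 2 introduces the classes of losses. Section 3 extends the impossibility theorem from EC losses to analytic and quasianalytic ones, and from a single probability to an open set. Section 4 gives matching constructions, which complete the classification for finite parameter spaces (Corollary 4.5). Proofs are in the Appendix.

## 2 Classes of loss functions

Unless stated otherwise, $\Theta=\{1,\dots,n\}$ with $n\ge2$, and every subset is a hypothesis. Let $\Delta$ be the simplex of posteriors $p=(p_1,\dots,p_n)$. Let $\Delta^\circ$ be the set of posteriors with positive coordinates, viewed as an open subset of $\mathbb R^{n-1}$.

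A loss is a family of real functions $L_H(d,\theta,p)$. Its expected value is
$$\rho_H(d,p)=\sum_{\theta\in\Theta}p_\theta\,L_H(d,\theta,p).$$
Since $x$ is fixed, the loss may also depend on $x$ in any way. The conditions below are imposed only for $p\in\Delta^\circ$.

The test that is undecided about every hypothesis other than $\emptyset$ and $\Theta$ is coherent, but it says nothing. The first definition excludes losses that lead to such tests.

**Definition 2.1** (Responsive loss). A loss is *responsive* if there is $\epsilon>0$ such that, for every $H$ and $p$, the only minimizer of $\rho_H(\cdot,p)$ is $0$ when $p(H)>1-\epsilon$, and is $1$ when $p(H)<\epsilon$.

The constant $\epsilon$ may be arbitrarily small. The next condition, which is assumed only where stated, says that indecision is no worse than tossing a fair coin.

**Definition 2.2** (Cautious loss). A loss is *cautious* if $2\rho_H(\frac12,p)\le\rho_H(0,p)+\rho_H(1,p)$ for every $H$ and $p$.

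The range between analytic and smooth ($C^\infty$) functions is graded by a classical scale.

**Definition 2.3** (Denjoy–Carleman class). Let $M=(M_k)_{k\ge0}$ be such that $1=M_0\le M_1$, the ratio $M_{k+1}/M_k$ is nondecreasing, and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth function $f$ belongs to $C_M$ if, on each compact subset of its domain, there are $A,B>0$ with
$$|\partial^\alpha f|\le AB^{|\alpha|}\alpha!\,M_{|\alpha|}\quad\text{for every multi-index }\alpha .$$
The class is *quasianalytic* if $\sum_k M_k/((k+1)M_{k+1})=\infty$.

The choice $M_k=1$ gives the analytic functions, which form a quasianalytic class. The choice $M_k=(k!)^\delta$, with $\delta>0$, gives a Gevrey class, which is not quasianalytic. Each $C_M$ is an algebra that contains the analytic functions and is closed under differentiation and composition (Bierstone and Milman, 2004, Sections 2 and 4).

**Definition 2.4** (Regularity of a loss). A loss is *posterior-free* if it does not depend on $p$. It is *polynomial*, *analytic*, *of class $C_M$* or *smooth* if every $\rho_H(d,\cdot)$ has that property on $\Delta^\circ$. It is *quasianalytic* if it is of class $C_M$ for some quasianalytic $C_M$.

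**Example 2.5.** EC losses are posterior-free, responsive and cautious. So are the "proper" losses in the appendix of Reimann et al. (2022). Every posterior-free loss is polynomial, since its expected value is linear in $p$.

**Example 2.6.** Scoring a decision against $m$ independent posterior draws gives a polynomial loss of degree at most $m$. These are the multi-observation losses of Casalaina-Martin et al. (2017). A loss that depends analytically on posterior moments, odds or entropy is analytic. So is a loss that depends analytically on the prior, when the likelihood is fixed and positive, since the prior is then an analytic function of the posterior.

Bayes tests need not be unique, so it is useful to have notions of success and failure that allow for ties.

**Definition 2.7.** A loss is *compatible with coherence* if at every $p\in\Delta^\circ$ some Bayes test is logically coherent. It *fails on an open set* if there is a nonempty open subset of $\Delta^\circ$ at whose points no Bayes test is logically coherent.

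## 3 Bayesian optimality and logical coherence under analytic losses

Under an EC loss, the decision about $H$ compares $p(H)$ with two thresholds. Under an analytic loss, the decision regions may be curved, disconnected or singular, and they may involve every coordinate of $p$. The main theorem shows that this freedom does not yield coherence.

**Theorem 3.1.** *Let $L$ be a responsive loss that is analytic or, more generally, quasianalytic. Suppose that either*

*(a) $n\ge4$, or*

*(b) $n\ge3$ and $L$ is cautious.*

*Then $L$ fails on an open set. On that set, every Bayes test violates monotonicity or intersection consonance.*

The proof counts inequalities. Acceptance is decided by two comparisons of expected losses, or by one if the loss is cautious, whereas coherence requires $n-1$. The count is modelled on the sign-counting ("fan") argument of real algebraic geometry, which shows that an open orthant of $\mathbb R^r$ cannot be described by fewer than $r$ strict polynomial inequalities (Bröcker, 1991). That argument needs a corner, and none is given here. The proof finds one through a version of the covering theorem of Knaster, Kuratowski and Mazurkiewicz (1929) on a resolution of singularities.

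For posterior-free losses, caution is unnecessary and responsiveness can be weakened.

**Theorem 3.2.** *Let $L$ be a posterior-free loss whose Bayes test is unique at a dense set of posteriors. Let $A_1,A_2,A_3$ be pairwise disjoint hypotheses. Suppose that, for each $i$, there is a posterior at which acceptance is the only Bayes decision about $A_i$. Then $L$ fails on an open set.*

*In particular, if $n\ge3$, every responsive posterior-free loss fails on an open set.*

Thus the dependence of the GFBST loss on the posterior cannot be removed. The next result carries Theorem 3.1 to general parameter spaces.

**Corollary 3.3.** *Let $\Theta$ be any measurable space, partitioned into hypotheses $A_1,\dots,A_n$. Let $(P_w)_{w\in\Delta^\circ}$ be posteriors with $P_w(A_j)=w_j$. For $J\subseteq\{1,\dots,n\}$, let $\rho_J(d,w)$ be the expected loss, under $P_w$, of decision $d$ about $\bigcup_{j\in J}A_j$. Suppose that these functions are finite and satisfy the assumptions of Theorem 3.1. Then, for all $w$ in a nonempty open set, no Bayes test under $P_w$ is logically coherent.*

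Theorem 3.4 of Reimann et al. (2022) follows by taking $n=3$, an EC loss, and mixtures of three point masses. The failure also occurs in standard models.

**Example 3.4.** Let $\Theta=\{1,\dots,n\}$ and $X\mid\theta\sim N(e_\theta,I_n)$, where $e_\theta$ is a coordinate vector. Fix any positive prior $q$. The posterior $p_\theta\propto q_\theta\exp(x_\theta)$ is a continuous map from $\mathbb R^n$ onto $\Delta^\circ$. Let $L$ be as in Theorem 3.1 and depend on the data only through $p$. Then all Bayes tests are incoherent on a nonempty open set of samples. This event has positive probability under every $\theta$.

**Example 3.5.** Let $\Theta=\mathbb R$ be partitioned into $(-\infty,a]$, $(a,b]$ and $(b,\infty)$. For each $w\in\Delta^\circ$, exactly one normal distribution gives these intervals the probabilities $w$. Its parameters are
$$\sigma=\frac{b-a}{\Phi^{-1}(w_1+w_2)-\Phi^{-1}(w_1)},\qquad \mu=a-\sigma\Phi^{-1}(w_1),$$
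which are analytic in $w$. Hence, a responsive and cautious loss whose expected values are analytic in $(\mu,\sigma)$ forces incoherence on an open set of normal posteriors.

## 4 Logically coherent procedures from regular losses

This section shows that the bounds on $n$ and the regularity assumption in Theorem 3.1 are sharp. Both constructions lead to the same test.

**Definition 4.1** (Level-set test). For $0<\tau\le1/n$, let $R_\tau(p)=\{i:p_i\ge\tau\}$. The test $\varphi^\tau$ accepts $H$ if $R_\tau(p)\subseteq H$, rejects $H$ if $R_\tau(p)\subseteq H^c$, and is otherwise undecided.

Since $R_\tau(p)$ is never empty, $\varphi^\tau$ satisfies the four conditions of Definition 1.1. The test itself is not new. It is based on a highest posterior density set, so it is a GFBST in the sense of Reimann et al. (2022), and it is essentially the acceptance rule of Levi (1967).

The first construction treats the case left open by Theorem 3.1.

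**Theorem 4.2.** *If $n=3$, there is a responsive polynomial loss of degree two against which $\varphi^{1/3}$ is Bayes at every $p\in\Delta$. It is the only Bayes test when no $p_i$ equals $1/3$.*

The second construction works for every $n$ and keeps the form of Table 1.

**Definition 4.3** (Smooth EC loss). Let $0<\tau<1/n$. Let $\eta:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\eta(t)=0$ for $t\le0$ and $0<\eta(t)\le t$ for $t>0$. One choice is $\eta(t)=e^{-1/t}$ for $t>0$. Set $\kappa=\eta(1/n-\tau)/3$ and
$$g_H(p)=\kappa\prod_{i\in H}\eta(\tau-p_i)-\sum_{i\in H}\eta(p_i-\tau),\qquad a_H(p)=p(H)+g_H(p).$$
The *smooth EC loss* is given by Table 1 with the posterior-dependent costs
$$\lambda^H_{BN}=a_H,\quad \lambda^H_{BP}=a_{H^c},\quad \lambda^H_{PN}=1+a_H-a_{H^c},\quad \lambda^H_{NP}=1-a_H+a_{H^c}.$$

**Theorem 4.4.** *For every $n\ge2$:*

*(a) The costs in Definition 4.3 satisfy the inequalities of Definition 1.2 at every $p\in\Delta$.*

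*(b) The test $\varphi^\tau$ is Bayes against the smooth EC loss at every $p\in\Delta$. It is the only Bayes test when no $p_i$ equals $\tau$.*

*(c) The loss is smooth, responsive and cautious. For each class $C_M$ that is not quasianalytic, $\eta$ can be chosen so that the loss is of class $C_M$.*

On finite spaces, therefore, coherence needs neither the discontinuities of the GFBST loss nor its departure from the EC form. Together with Section 3, these constructions give a complete classification.

**Corollary 4.5.** *In each class of Table 2, a responsive loss that is compatible with coherence exists exactly for the listed values of $n\ge2$. For all other values, every responsive loss in the class fails on an open set.*

| regularity of the loss | caution required | caution not required |
|---|---|---|
| posterior-free | $n=2$ | $n=2$ |
| polynomial, analytic, or any quasianalytic $C_M$ | $n=2$ | $n\le3$ |
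| smooth, or any non-quasianalytic $C_M$ | all $n$ | all $n$ |

*Table 2: Sizes of $\Theta$ for which Bayesian optimality and logical coherence can always be combined.*

## 5 Final remarks

The impossibility found by Reimann et al. (2022) is not specific to threshold rules or to linear expected losses. Once there are four parameter values, it holds for every responsive quasianalytic loss. It disappears in every Denjoy–Carleman class that contains a nonzero function of compact support.

Offering more grades of indecision only moves the bound. Suppose that each hypothesis admits $m$ decisions, including acceptance and rejection. The proof of Theorem 3.1 applies with $m-1$ comparisons. It shows that, if $n>m$, the hypotheses accepted under a responsive quasianalytic loss cannot always be closed under supersets and intersections. The case $m=2$ covers two-way tests.

Two questions are not settled here. Theorem 3.1 gives no lower bound on the size of the open set, and such a bound in terms of $\epsilon$ and the degree of a polynomial loss would be useful. Also, Theorem 4.4 concerns finite parameter spaces. An analogue for continuous spaces would require a suitable notion of smoothness in the posterior.

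## A Proofs

Besides elementary differential topology (Milnor, 1965, §2), the proofs use two published theorems.

**Theorem A.1** (Denjoy–Carleman; Rudin, 1987, Theorems 19.10 and 19.11; Bierstone and Milman, 2004, Section 2). *If $C_M$ is quasianalytic, then a $C_M$ function on a connected open set vanishes identically whenever its Taylor series at some point is zero. Otherwise, $C_M$ contains a nonzero function on $\mathbb R$ with compact support.*

**Theorem A.2** (Resolution of singularities; Hironaka, 1964; Bierstone and Milman, 2004, Theorems 5.9 and 5.10). *Let $C_M$ be quasianalytic. Let $F$ be a $C_M$ function, not identically zero, on a connected open set $U\subseteq\mathbb R^r$, and let $K\subset U$ be compact. There are an open set $W$ with $K\subseteq W\subseteq U$, an $r$-dimensional $C_M$ manifold $N$, and a $C_M$ map $\pi:N\to W$ such that:*

*(i) $\pi$ is proper, and it restricts to a diffeomorphism $\pi^{-1}(W_0)\to W_0$ for some dense open $W_0\subseteq W$.*

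*(ii) Each point of $N$ is the origin of $C_M$ coordinates $y$ in which $F\circ\pi=u(y)\,y^c$, where $c$ is a multi-index and $u(0)\ne0$.*

Property (i) holds because $\pi$ is a finite composite of blowings-up with smooth, nowhere dense centres.

**Lemma A.3.** *Let $C_M$ be quasianalytic. Suppose that a finite product of $C_M$ functions equals $u(y)y^c$ near $0\in\mathbb R^r$, with $u$ smooth and $u(0)\ne0$. Then each factor has the same form near $0$.*

*Proof.* Each $y_k$ is prime in the ring of formal power series. Hence, the Taylor series of a factor $f$ is a monomial times a series with nonzero constant term.

Suppose that $y_k$ divides this monomial. The restriction of $f$ to $\{y_k=0\}$ has zero Taylor series, so it vanishes near $0$ by Theorem A.1. Therefore $f=y_k\tilde f$, where
$$\tilde f(y)=\int_0^1(\partial_kf)(y_1,\dots,ty_k,\dots,y_r)\,dt$$
is again in $C_M$. Repeating this step extracts the whole monomial and leaves a function that is nonzero at $0$. ∎

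**Lemma A.4** (Covering lemma). *Let $0<\epsilon<1/n$ and $K=\{p\in\Delta:\min_jp_j\ge\epsilon/2\}$. Let $W$ be open, with $K\subseteq W\subseteq\Delta^\circ$. Let $N$ be a smooth $(n-1)$-dimensional manifold, and let $\pi=(\pi_1,\dots,\pi_n):N\to W$ be a smooth map with property (i) of Theorem A.2. If closed sets $Z_1,\dots,Z_n$ cover $N$ and $\pi_j\ge\epsilon$ on $Z_j$ for every $j$, then $\bigcap_jZ_j\ne\emptyset$.*

*Proof.* Suppose that the intersection is empty. Fix a metric on $N$ and let $\delta_j(z)=\min\{1,\operatorname{dist}(z,Z_j)\}$, with $\delta_j=1$ if $Z_j$ is empty. Then $\max_i\delta_i>0$ everywhere. Hence, the open set
$$O_j=\{z:\delta_j(z)<\max_i\delta_i(z)\ \text{ and }\ \pi_j(z)>\epsilon/2\}$$
contains $Z_j$, and no point lies in every $O_j$.

Let $\psi=(\psi_1,\dots,\psi_n)$ be a smooth partition of unity subordinate to $O_1,\dots,O_n$. It maps $N$ into $\Delta$, and each $\psi(z)$ has a zero coordinate. Define a smooth map from $N\times[0,1]$ to the affine hull of $\Delta$ by
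$$h(z,t)=(1-t)\pi(z)+t\psi(z).$$

Let $B=\{p\in\Delta:\min_jp_j>\epsilon/2\}$, a nonempty open subset of $W$. If $\pi(z)\notin K$, then $\pi_j(z)<\epsilon/2$ for some $j$. In that case $\psi_j(z)=0$, so $h(z,t)\notin B$ for every $t$. Thus $h^{-1}(B)\subseteq\pi^{-1}(K)\times[0,1]$, and the latter set is compact because $\pi$ is proper.

By Sard's theorem, $h$ has a regular value $b\in B\cap W_0$. At $t=0$, the point $b$ has exactly one preimage, and $\pi$ is a local diffeomorphism there. At $t=1$ it has none. Hence, $h^{-1}(b)$ is a compact one-dimensional manifold with exactly one boundary point. This is impossible, since such a manifold has an even number of boundary points. ∎

**Lemma A.5** (Number of inequalities). *Let $C_M$ be quasianalytic. For $1\le j\le n-1$ and $1\le k\le s$, let $f_{jk}$ be a $C_M$ function on $\Delta^\circ$ that is not identically zero. Let $G$ be the set on which none of these functions vanishes. Put $D_0=G$, $D_n=\emptyset$ and*
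$$D_j=\{p\in G:f_{j1}(p)>0,\dots,f_{js}(p)>0\},\qquad 1\le j\le n-1.$$
*Suppose that, for some $\epsilon>0$ and every $1\le j\le n$,*

*(i) $D_j\subseteq D_{j-1}$, and*

*(ii) $p_j\ge\epsilon$ for every $p\in D_{j-1}\setminus D_j$.*

*Then $s\ge n-1$.*

*Proof.* We may assume that $\epsilon<1/n$. The sets $E_j=D_{j-1}\setminus D_j$, for $1\le j\le n$, partition $G$. They are open, because the signs of the $f_{jk}$ are locally constant on the open set $G$.

*Step 1: a point at which all the $E_j$ meet.* By Theorem A.1, each $f_{jk}$ has a nonzero Taylor series at every point. So $F=\prod_{j,k}f_{jk}$ is not identically zero. Apply Theorem A.2 to $F$, with $U=\Delta^\circ$ and $K$ as in Lemma A.4, to obtain $\pi:N\to W$.

Let $Z_j$ be the closure of $\pi^{-1}(E_j)$ in $N$. By Theorem A.2(ii), the set $\pi^{-1}(G)=\{F\circ\pi\ne0\}$ is dense, so the $Z_j$ cover $N$. By assumption (ii) and continuity, $\pi_j\ge\epsilon$ on $Z_j$. Lemma A.4 yields a point $z\in\bigcap_jZ_j$.

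*Step 2: signs near this point.* By Theorem A.2(ii) and Lemma A.3, there is an open coordinate cube $Q$, centred at $z$, on which
$$f_{jk}\circ\pi=u_{jk}(y)\,y^{c_{jk}}$$
and each $u_{jk}$ has a constant sign $(-1)^{e_{jk}}$. Let $\mathbb F_2$ be the field with two elements. For $v\in\mathbb F_2^{n-1}$, consider the orthant
$$Q_v=\{y\in Q:(-1)^{v_i}y_i>0\text{ for all }i\}.$$
These orthants are nonempty, their union is dense in $Q$, and $\pi(Q_v)\subseteq G$. On $Q_v$, the sign of $f_{jk}\circ\pi$ is $(-1)^{e_{jk}+c_{jk}\cdot v}$.

Put $V_0=\mathbb F_2^{n-1}$, $V_n=\emptyset$ and
$$V_j=\{v:c_{jk}\cdot v\equiv e_{jk}\ (\mathrm{mod}\ 2)\text{ for }k=1,\dots,s\},\qquad 1\le j\le n-1.$$
For every $0\le j\le n$, the set $\pi(Q_v)$ is contained in $D_j$ if $v\in V_j$, and is disjoint from $D_j$ otherwise.

*Step 3: counting dimensions.* Assumption (i) gives $V_j\subseteq V_{j-1}$. Since $z\in Z_j$, the open set $\pi^{-1}(E_j)$ meets $Q$, and therefore meets some $Q_v$. This $v$ lies in $V_{j-1}\setminus V_j$. Hence,
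$$\mathbb F_2^{n-1}=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_{n-1}\supsetneq V_n=\emptyset .$$
The sets $V_0,\dots,V_{n-1}$ are nonempty affine subspaces, so the dimension drops at each step and $\dim V_{n-1}=0$. On the other hand, $V_{n-1}$ is the nonempty solution set of $s$ linear equations in $n-1$ unknowns, so $\dim V_{n-1}\ge n-1-s$. Thus $s\ge n-1$. ∎

*Proof of Theorem 3.1.* Let $\epsilon$ be as in Definition 2.1. Put $T_j=\{j+1,\dots,n\}$, so that $T_0=\Theta$ and $T_n=\emptyset$. For $1\le j\le n-1$, let
$$f_{j1}(p)=\rho_{T_j}(\tfrac12,p)-\rho_{T_j}(0,p),\qquad f_{j2}(p)=\rho_{T_j}(1,p)-\rho_{T_j}(0,p).$$
Both functions are positive when $p(T_j)>1-\epsilon$, so neither is identically zero.

In case (a), take $s=2$. In case (b), take $s=1$ and note that caution gives $f_{j2}\ge2f_{j1}$, so that $f_{j1}>0$ implies $f_{j2}>0$. Define $G$ and $D_j$ as in Lemma A.5.

In both cases, the following holds for $p\in G$ and $0\le j\le n$. If $p\in D_j$, then every Bayes test accepts $T_j$. If $p\notin D_j$, then no Bayes test does. For $j=0$ and $j=n$, this follows from responsiveness.

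Since $s<n-1$, one of the two assumptions of Lemma A.5 fails for some $j$.

If (i) fails, then $D_j\setminus D_{j-1}$ is nonempty and open. On this set, every Bayes test accepts $T_j$ but does not accept its superset $T_{j-1}$. This violates monotonicity.

If (ii) fails, then $\{p\in D_{j-1}\setminus D_j:p_j<\epsilon\}$ is nonempty and open. On this set, every Bayes test accepts $T_{j-1}$ and, by responsiveness, accepts $\{j\}^c$. It does not accept $T_j=T_{j-1}\cap\{j\}^c$. This violates intersection consonance. ∎

*Proof of Theorem 3.2.* The differences $\rho_H(d,\cdot)-\rho_H(d',\cdot)$ are affine functions. Those that are not identically zero vanish on finitely many hyperplanes. Let $G$ be the complement of these hyperplanes in $\Delta^\circ$, and call its components *cells*.

The set of Bayes tests is constant on each cell. By the density assumption, it consists of a single test, $\varphi(p)$. If this test is incoherent on some cell, the proof is complete. Suppose, then, that it is coherent throughout $G$.

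Each $A_i$ is accepted on a nonempty open set, and hence on some cell. By monotonicity, this remains true after replacing $A_3$ by $(A_1\cup A_2)^c$. So we may assume that the $A_i$ partition $\Theta$. For $p\in G$, let
$$S(p)=\{i\in\{1,2,3\}:\varphi_{A_i}(p)\ne1\}.$$
If one block is accepted, invertibility and monotonicity show that the other two are rejected. If two blocks are rejected, invertibility and intersection consonance show that the third is accepted. Hence, $S(p)\ne\emptyset$, and $A_i$ is accepted exactly when $S(p)=\{i\}$.

We claim that $S=\{1,2\}$ somewhere in $G$ and that $S=\{1,3\}$ nowhere in $G$. The same claim with $2$ and $3$ exchanged then gives a contradiction.

Join a point at which $S=\{1\}$ to a point at which $S=\{2\}$ by a segment. Perturb the endpoints within their cells so that the segment crosses the hyperplanes one at a time. At both endpoints, rejecting $A_3$ is strictly better than the other two decisions. By linearity, the same holds along the segment. Therefore, the segment visits consecutive cells $C$ and $C'$ such that $S=\{1\}$ on $C$, and $S$ is $\{2\}$ or $\{1,2\}$ on $C'$. Exactly one of the hyperplanes, $\Lambda$, separates these cells.

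Suppose that a hypothesis $H$ receives decision $d$ on $C$ and decision $d'\ne d$ on $C'$. Then $\rho_H(d,\cdot)-\rho_H(d',\cdot)$ is negative on $C$ and positive on $C'$, so its zero set is $\Lambda$. Consequently, every $p\in G$ with $\varphi_H(p)=d$ lies on the same side of $\Lambda$ as $C$. Every $p\in G$ with $\varphi_H(p)=d'$ lies on the other side.

Apply this to $A_2$, which is rejected on $C$ but not on $C'$. Apply it also to $A_1$, which is accepted on $C$ and receives some decision $d^*\ne0$ on $C'$. It follows that
$$\text{no }p\in G\text{ has both }\varphi_{A_2}(p)=1\text{ and }\varphi_{A_1}(p)=d^*. \tag{1}$$
There is a point with $S=\{3\}$, so (1) rules out $d^*=1$. Hence, $d^*=\frac12$ and $S=\{1,2\}$ on $C'$. Now (1) says that $S=\{1,3\}$ never occurs. This proves the claim.

Finally, let $L$ be responsive and posterior-free, with $n\ge3$. The Bayes decisions about $\emptyset$ and $\Theta$ are unique. For any other $H$, each of the decisions $0$ and $1$ is the only minimizer at some posterior, so no two decisions have identical expected losses. Thus the Bayes test is unique on $G$, and the first part applies with $A_i=\{i\}$. ∎

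*Proof of Corollary 3.3.* Define a loss on $\{1,\dots,n\}$ by $\tilde L_J(d,j,w)=\rho_J(d,w)$. Its expected values are the functions $\rho_J$. A coherent Bayes test under $P_w$, restricted to unions of the $A_j$, is a coherent Bayes test against $\tilde L$ at $w$. By Theorem 3.1, there is a nonempty open set of $w$ for which no such test exists. ∎

*Proof of Theorem 4.2.* Put $u_i=p_i-\frac13$, so that $u_1+u_2+u_3=0$. For $\{i,j,k\}=\{1,2,3\}$ with $j<k$, define
$$L_{\{i\}}(d,\theta,p)=\begin{cases}1-\left(\mathbb I(\theta=j)-\frac13\right)u_k,& d=0,\\ 1,& d=\frac12,\\ 1+\mathbb I(\theta=i)-\frac13,& d=1.\end{cases}$$
Let $L_\Theta(d,\theta,p)=d$, and define the remaining losses by $L_{H^c}(d,\theta,p)=L_H(1-d,\theta,p)$. By this symmetry, it suffices to study $H=\{i\}$. The expected losses of $0$, $\frac12$ and $1$ are then $1-u_ju_k$, $1$ and $1+u_i$. There are three cases.

1. If $u_i<0$, then $i\notin R_{1/3}(p)$. Also, $u_ju_k\le(u_j+u_k)^2/4=u_i^2/4<-u_i$. So rejection is the only Bayes decision.
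2. If $u_j<0$ and $u_k<0$, then $u_i>0$ and $R_{1/3}(p)=\{i\}$. Since $u_ju_k>0$, acceptance is the only Bayes decision.
3. Otherwise, $u_i\ge0$ and one of $u_j,u_k$ is nonnegative, so $R_{1/3}(p)\supsetneq\{i\}$. The other one is nonpositive, so $u_ju_k\le0$. Thus $\frac12$ is a Bayes decision. It is the only one if none of $u_1,u_2,u_3$ is zero.

In each case, $\varphi^{1/3}$ is Bayes. The first two cases show that the loss is responsive with $\epsilon=1/3$. ∎

*Proof of Theorem 4.4.* (a) If $p(H)=0$, then $a_H=\kappa\,\eta(\tau)^{|H|}>0$. If $p(H)>0$, then
$$a_H\ge\sum_{i\in H}\big(p_i-\eta(p_i-\tau)\big)\ge\sum_{i\in H}\min(p_i,\tau)>0 .$$
Since some $p_i$ is at least $1/n$,
$$a_H+a_{H^c}=1+g_H+g_{H^c}\le1+2\kappa-\eta(1/n-\tau)=1-\kappa .$$
Hence, $\lambda^H_{BP}$ and $\lambda^H_{BN}$ are positive, and
$$\lambda^H_{NP}-2\lambda^H_{BP}=\lambda^H_{PN}-2\lambda^H_{BN}=1-a_H-a_{H^c}>0 .$$

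(b) From Table 1,
$$\rho_H(1,p)-\rho_H(\tfrac12,p)=(1-a_H)\,p(H)-a_H\,p(H^c)=-g_H(p),$$
$$\rho_H(0,p)-\rho_H(\tfrac12,p)=(1-a_{H^c})\,p(H^c)-a_{H^c}\,p(H)=-g_{H^c}(p).$$
If $H\cap R_\tau(p)=\emptyset$, the product in $g_H$ is positive and the sum is zero, so $g_H>0$. Otherwise the product is zero and $g_H\le0$. The last inequality is strict if no $p_i$ equals $\tau$.

Recall that $R_\tau(p)\neq\emptyset$. It follows that rejection is the only Bayes decision when $R_\tau(p)\subseteq H^c$, and acceptance is the only one when $R_\tau(p)\subseteq H$. In the remaining case, $\frac12$ is a Bayes decision, and it is the only one if no $p_i$ equals $\tau$.

(c) Caution follows from (a). If $p(H)<\tau$, then $R_\tau(p)\subseteq H^c$, and if $p(H)>1-\tau$, then $R_\tau(p)\subseteq H$. By the proof of (b), the loss is responsive with $\epsilon=\tau$. The expected losses are polynomials in the $p_i$ and the $\eta(\pm(p_i-\tau))$. They are therefore smooth, and they belong to $C_M$ whenever $\eta$ does.

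Suppose that $C_M$ is not quasianalytic. By Theorem A.1, it contains a nonzero real function $\chi$ with compact support. After a translation, the smallest point of the support is $0$. Choose $c>0$ such that $c\chi^2\le1$ and $c\int\chi^2\le1$, and put
$$\eta(t)=c\int_{-\infty}^t\chi(y)^2\,dy .$$
This function meets the requirements of Definition 4.3. It belongs to $C_M$ because $\eta'=c\chi^2$ does and $M$ is nondecreasing. ∎

*Proof of Corollary 4.5.* Failure on an open set follows from Theorem 3.2 in the first row and from Theorem 3.1 in the second.

For $n=2$, take the EC loss with $\lambda^H_{BP}=\lambda^H_{BN}=1$ and $\lambda^H_{NP}=\lambda^H_{PN}=3$. It is responsive and belongs to every class in Table 2. The expected losses of $0$, $\frac12$ and $1$ are $3p(H^c)$, $1$ and $3p(H)$, so the coherent test $\varphi^{1/3}$ is Bayes at every $p$.

The case $n=3$ in the second row, without caution, is Theorem 4.2. The third row is Theorem 4.4. ∎
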